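# Sharp Dependence on the Projection Errors in Multiagent Saddle-Point Problems with Stochastic Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a time-varying network with mixing time $\tau$ seek a saddle point of an average of Lipschitz convex-concave functions, using unbiased subgradients of bounded variance and approximate projections. Suppose that the projections are Euclidean and that subgradients can be evaluated on a simple set of radius $D$ enclosing the constraint set. Given any list of $n\le T$ projection tolerances $\xi_1\le\dots\le\xi_n$, which each agent must respect in expectation, we give a randomized method whose expected gap after $T$ iterations is $O(1/\sqrt T+\tau/T+\Xi)$, where
$$\Xi=\min_{1\le K\le n}\Big\{\frac DK+\Big(\sum_{k\le K}\frac{\xi_k^2}{k^2}\Big)^{1/2}\Big\}.$$
In high dimension, no algorithm whose projections, counted over the whole network, respect the list can improve on $\Xi$ by more than an absolute constant. In particular, $O(\sqrt T)$ projections per agent preserve the rate $O(1/\sqrt T)$, and on average only $O(1)$ of them need accuracy $1/\sqrt T$. If subgradients are available only at feasible points, $\Omega(T)$ projections of that accuracy are necessary.

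## 1. Introduction

In constrained multiagent optimization, a projection is often much more expensive than a subgradient and must itself be computed iteratively. It is therefore natural to ask how many projections are needed and how accurate each must be.

Yuan and Yang [1] studied this question for saddle-point problems. Their dual averaging method converges at rate $O(1/\sqrt T)$ when every agent projects at every iteration $k$ with error $O(1/\sqrt k)$. They remark that slower polynomial decay loses this rate. In this paper we determine, up to absolute constants, what an arbitrary list of tolerances can achieve when subgradients are available on a set enclosing the constraint set.

*Literature Review.* Dual averaging is due to Nesterov [2], and its distributed form to Duchi, Agarwal, and Wainwright [3]. For nonsmooth problems, optimal communication and subgradient complexities were obtained on fixed networks in [4] and on time-varying networks in [5]. Divilkovskiy and Gasnikov [6] extended [5] to stochastic saddle-point problems. Both [5] and [6] are unconstrained.

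Thekumparampil et al. [7] showed that $O(1/\varepsilon)$ exact projections suffice for centralized minimization to accuracy $\varepsilon$ if subgradients are available on an enclosing ball. The same kind of access underlies the projection-free saddle-point methods of [8]. Sufficient conditions on inexact proximal steps appear in [9, 10], and accuracy schedules for given methods are optimized in [11].

The work closest in spirit is that of Paing and Jacot [12], on smooth unconstrained minimization when a gradient of accuracy $\delta$ costs $\delta^{-p}$. They use multilevel randomization, find a threshold at $p=2$, and prove optimality for $p>2$.

Our contribution has two parts. First, we prove matching upper and lower bounds for every list of projection tolerances (Theorems 5 and 6). To our knowledge, no such characterization was known, even for one agent. Second, we show that subgradients outside the constraint set are necessary for this gain. Without them, we still remove the network from the leading term of the bound of [1] (Theorem 7).

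Several ingredients are borrowed. The projection estimator is the randomized multilevel estimator of [13], which was applied to proximal points in [14]. It drives a Douglas–Rachford iteration [15] with inner subgradient steps, as in sliding methods [4, 7]. Agreement is enforced by proportional-integral feedback, analyzed by passivity in the spirit of [16]. The lower bounds adapt the chain constructions of [17–19]; what we add is a constraint set that hides one chain at each scale of accuracy.

Section 2 describes the model, Section 3 states the method and results, and Section 4 concludes. The proofs are in the Appendix.

*Notation and Terminology.* The norm $\|\cdot\|$ is Euclidean; the weighted norm of [1] becomes Euclidean after rescaling the two blocks of variables. The exact projection onto $C$ is $\Pi_C$. Boldface denotes stacked vectors $\mathbf x=(x^1,\dots,x^N)$, with inner product $\langle\mathbf x,\mathbf y\rangle=\frac1N\sum_i\langle x^i,y^i\rangle$ and the corresponding norm. Subtracting the network mean from each component gives $\mathbf x^\perp$. A point $u$ is identified with $(u,\dots,u)$.

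## 2. Problem Setup

### 2.1. Communication Network Model

There are $N$ agents. Communication at time $k$ is described by a nonnegative matrix $P(k)=[p_{ij}(k)]$, where $p_{ij}(k)>0$ only if agent $j$ can then send to agent $i$. Links may be directed.

### 2.2. Multiagent Saddle-Point Problem

The problem is
$$\min_{w\in\mathcal W}\max_{z\in\mathcal Z}\ \mathsf L(w,z),\qquad \mathsf L=\frac1N\sum_{i=1}^N\mathsf L^i, \tag{1}$$
where $\mathcal X=\mathcal W\times\mathcal Z$ is convex and compact and only agent $i$ knows $\mathsf L^i$. (The objective of [1] is $N\mathsf L$.) The error of $x=(w,z)$ is
$$\operatorname{Gap}(x)=\max_{z'\in\mathcal Z}\mathsf L(w,z')-\min_{w'\in\mathcal W}\mathsf L(w',z).$$
For $x\in\mathcal X$ this dominates the error $|\mathsf L(x)-\mathsf L(x^*)|$ used in [1], where $x^*$ is a saddle point.

The functions are defined on a convex compact set $\mathcal B=\mathcal B_w\times\mathcal B_z\supseteq\mathcal X$ with $0\in\mathcal B$ and $\|x\|\le D$ on $\mathcal B$. Except in Theorem 7, $\mathcal B$ is a simple set, such as a product of balls, on which exact projection is free.

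The set $\mathcal X$ is accessed only through approximate projections. Their budget is a list $0\le\xi_1\le\dots\le\xi_n$ with $\xi_1\le D$. Put $\nu(s)=\#\{k:\xi_k<s\}$. A collection of projection calls *respects the list* if, for every $s>0$, the expected number of calls with tolerance below $s$ is at most $\nu(s)$. Using each entry at most once, in any order, is a special case. Define
$$\Xi=\min_{1\le K\le n}\Big\{\frac DK+\Big(\sum_{k=1}^K\frac{\xi_k^2}{k^2}\Big)^{1/2}\Big\}. \tag{2}$$

## 3. Main Results

### 3.1. The Method and Assumptions

Let $T\ge n$ be a power of two, and let $K$ attain the minimum in (2). The constants $\tau,G,\Gamma$ and the approximate projection $\Pi^\xi$ are defined in the assumptions below. If $K<4$, each agent simply outputs $\Pi^{\xi_1}(0)$.

Otherwise, let $M=2^J$ be the largest power of two not exceeding $K/4$, and split the iterations $1,\dots,T$ into $M$ epochs of equal length. Set
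$$\theta_j=\xi_{2^{j+1}}\ \ (0\le j\le J),\qquad V^2=\sum_{j=0}^J2^{-j}\theta_j^2,$$
$$\gamma=\min\Big\{1,\frac D{MV}\Big\},\qquad \rho=\frac GD,\qquad \eta=\frac D{\Gamma\sqrt T},\qquad \bar\tau=\tau,$$
with $\gamma=1$ if $V=0$. The vectors $x_0^i,c_1^i,r_1^i,S_1^i,s_1^i$ are zero.

*Local step.* At iteration $k$ of epoch $m$, agent $i$ obtains a noisy subgradient $g_k^i=F^i(x^i_{k-1})+\phi_k^i$ and sets
$$x_k^i=\Pi_{\mathcal B}\left(\frac{x_{k-1}^i-\eta g_k^i+\eta\rho(a_k^i+s_m^i)}{1+2\eta\rho}\right). \tag{3}$$

*Communication step.* The vector $a_k^i$ promotes agreement. It is maintained with one exchange of two vectors per iteration:
$$\begin{aligned}
a_k^i&=c_k^i-\frac{S_k^i-r_k^i}{20\bar\tau},&
c_{k+1}^i&=\sum_jp_{ij}(k)\Big(c_k^j+\frac{x_k^j-c_k^j}{4\bar\tau}\Big),\\
S_{k+1}^i&=S_k^i+x_k^i,&
r_{k+1}^i&=\sum_jp_{ij}(k)r_k^j+x_k^i.
\end{aligned}\tag{4}$$

*Projection step.* The vector $s_m^i$ promotes feasibility. At the end of epoch $m$, let $y_m^i$ be the average of $x_k^i$ over the epoch, and put $q=2y_m^i-s_m^i$.

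The agent first computes $p^{(J)}=\Pi^{\theta_J}(q)$. After computing $p^{(j)}$ with $j\ge1$, it tosses a fresh fair coin. On heads it computes $p^{(j-1)}=\Pi^{\theta_{j-1}}(q)$, and on tails it stops. If $j_0$ is the last level computed, it sets
$$\tilde p_m^i=p^{(J)}+\sum_{j=j_0}^{J-1}2^{J-j}\big(p^{(j)}-p^{(j+1)}\big), \tag{5}$$
$$s_{m+1}^i=\Pi_{\{\|s\|\le2D\}}\big(s_m^i+\gamma(\tilde p_m^i-y_m^i)\big). \tag{6}$$

*Output.* The agents apply $\tau\lceil\log_4N\rceil$ further rounds of averaging to $\bar x^i=\frac1T\sum_{k=1}^Tx_k^i$, obtaining $\tilde x^i$. Agent $i$ outputs $\hat x^i=\Pi^{\xi_1}(\tilde x^i)\in\mathcal X$.

**Assumption 1** (mixing). Each $P(k)$ is doubly stochastic. For some integer $\tau\ge1$ and all $k$,
$$\big\|P(k+\tau-1)\cdots P(k)-\tfrac1N\mathbf 1\mathbf 1^\top\big\|_2\le\tfrac12.$$

The network assumptions of [1] (connectivity over windows of length $B$, positive weights at least $\zeta$) imply this with $\tau=O(N^2B/\zeta)$. Indeed, the squared distance from the mean then contracts by the factor $1-\zeta/(2N^2)$ in each window [20].

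**Assumption 2** (bounded subgradients). Each $\mathsf L^i$ is convex-concave on $\mathcal B$. At every $x\in\mathcal B$ it has a subgradient $\mathbf G_w^i(x)$ in $w$ and a supergradient $\mathbf G_z^i(x)$ in $z$, of norms at most $G_{\mathcal W}$ and $G_{\mathcal Z}$. We write $F^i=(\mathbf G_w^i,-\mathbf G_z^i)$ and $G^2=G_{\mathcal W}^2+G_{\mathcal Z}^2$.

**Assumption 3** (noise). Conditionally on the past, $\phi_k^i$ has mean zero and second moment at most $\Phi^2$. We write $\Gamma^2=G^2+\Phi^2$.

These moments are written without conditioning in [1], but conditioning is needed there too. If $\mathsf L^i(w)=\pm w$ on $[-1,1]$ and the noise is a single random sign, then with probability $1/2$ every observed subgradient is zero.

**Assumption 4** (approximate projection). A call at $q$ with tolerance $\xi$ returns $\Pi^\xi(q)\in\mathcal X$ with $\|\Pi^\xi(q)-\Pi_{\mathcal X}(q)\|\le\xi$. The error may depend adversarially on the query and the past.

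This is condition (6) of [1] for the quadratic proximal function.

### 3.2. Convergence Results

**Theorem 5.** *Let Assumptions 1–4 hold, and let $T\ge n$ be a power of two. In the method (3)–(6), the projection calls of each agent respect the list, and for every agent $i$,*
$$\mathbb E\operatorname{Gap}(\hat x^i)\le\frac{2\Gamma D}{\sqrt T}+\frac{43\,GD\tau}{T}+21\,G\,\Xi. \tag{7}$$

For other values of $T$, run to the next power of two.

The last term of (7) is optimal for every list. In the next theorem an *instance* consists of a convex $G$-Lipschitz function $f$ on the ball of radius $D$ in $\mathbb R^d$, a convex compact subset $\mathcal X$ of that ball, and their oracles. This is (1) with $\mathcal Z$ a singleton, all $\mathsf L^i=f$, and no noise.

**Theorem 6.** *Fix $G,D>0$, a list, and an integer $n_0$. There is a dimension $d$ with the following property. Consider any randomized algorithm that, on every instance, makes at most $n_0$ calls for values, subgradients, and approximate projections, respects the list, and outputs $\hat x\in\mathcal X$.*

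*(a) On some instance, $\mathbb E\operatorname{Gap}(\hat x)\ge G\,\Xi/360$.*

*(b) If the algorithm queries $f$ only at points of $\mathcal X$, then on some instance*
$$\mathbb E\operatorname{Gap}(\hat x)\ge\frac G{360}\min_{1\le K\le n}\Big\{\frac D{\sqrt K}+\xi_K\Big\}.$$

By (b), with feasible queries an error $O(GD/\sqrt T)$ requires a budget of $\Omega(T)$ projections of accuracy $O(D/\sqrt T)$. The enclosing set in Theorem 5 therefore cannot be dropped.

Without an enclosing set, the dependence on the network in [1] can still be improved. Let $\mathcal B=\mathcal X$, and let $h$ be any continuous 1-strongly convex function on $\mathcal X$, translated so that $\min h=h(0)=0$. Put $D=\sqrt{2\max h}$ and
$$\pi_\alpha(\varphi)=\arg\min_{x\in\mathcal X}\{\alpha h(x)-\langle\varphi,x\rangle\}.$$
As in [1], $\pi_\alpha^\xi(\varphi)$ denotes a point of $\mathcal X$ within $\xi$ of $\pi_\alpha(\varphi)$. Given tolerances $\xi_1,\dots,\xi_T$ in any order, with mean $\bar\xi$, consider
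$$x_k^i=\pi_\alpha^{\xi_k}\Big(-\sum_{t<k}\ell_t^i\Big),\qquad \ell_k^i=F^i(x_k^i)+\phi_k^i+\rho(x_k^i-a_k^i). \tag{8}$$

**Theorem 7.** *Let Assumptions 1–3 hold with $\mathcal B=\mathcal X$. Run (4) and (8) with $\alpha=\Gamma\sqrt T/D$ and $\bar\tau=\max\{\tau,\sqrt T,T\bar\xi/D\}$, and form $\tilde x^i$ as above. Then $\tilde x^i\in\mathcal X$ and*
$$\mathbb E\operatorname{Gap}(\tilde x^i)\le\frac{84\,\Gamma D}{\sqrt T}+\frac{42\,GD\tau}T+51\,\Gamma\bar\xi.$$

Theorem 5 counts projections per agent, whereas Theorem 6 counts them over the whole network. For long horizons this difference disappears.

**Corollary 8.** *In the setting of Theorem 5, suppose that $T\ge\tau^2\log_2^2(2NT)$. There is a variant with $T$ subgradients per agent and $O(T)$ communication rounds in which only agent 1 projects onto $\mathcal X$. Its calls respect the list, and every agent has expected gap $O(\Gamma D/\sqrt T+G\,\Xi)$.*

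**Corollary 9.** *Suppose that a projection with tolerance $\xi$ costs $(D/\xi)^p$, where $p>0$, and let $A=GD/\varepsilon\ge720$. Under Assumptions 1–4, the method (3)–(6) reaches expected gap $\varepsilon$ with $T=O(\Gamma^2D^2/\varepsilon^2+\tau A)$, at an expected projection cost per agent of*
$$O(A^{1+p/2})\ \text{ if }p<2,\qquad O(A^2\log^2A)\ \text{ if }p=2,\qquad O(A^p)\ \text{ if }p>2.$$
*In high dimension, any algorithm with a bounded number of oracle calls that reaches this accuracy on all instances has worst-case expected total cost $\Omega(A^{\max\{1+p/2,\,p\}})$. With feasible queries the cost is $\Omega(A^{2+p})$. The constants depend only on $p$.*

*Proofs.* See the Appendix. ∎

*Remark 10.* The list $\xi_k=Dk^b/\sqrt T$, $k\le\lceil\sqrt T\rceil$, has $\Xi=O(D/\sqrt T)$ for each fixed $b\in(0,1/2)$. Only a bounded number of its entries are of order $T^{-1/2}$. Most are of order $T^{-(1-b)/2}$, and this exponent can be arbitrarily close to $-1/4$.

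*Remark 11.* With the best step size, estimate (A.25) of [1] gives a leading term of order $\Gamma D\sqrt{N^3B/(\zeta T)}$ for (1). The leading terms in Theorems 5 and 7 do not depend on the network. The first two terms of (7) have the order already known for unconstrained problems [5, 6], and for exact projections $\Xi=D/n$ gives the order of [7]. The new information is the dependence on the tolerances. The schedule of [1] costs at least order $A^{2+p}$, and even $A$ projections of uniform accuracy $\varepsilon/G$ would cost $A^{1+p}$. The cost in Corollary 9 is polynomially smaller than both for every $p>0$.

## 4. Conclusion

When subgradients are available on an enclosing set, the quantity (2) describes the worst-case effect of approximate Euclidean projections up to absolute constants. When they are available only at feasible points, the projection budget of [1] cannot be reduced in order. Our methods use the horizon and bounds on $\tau,G,\Phi,D$, and the lower bounds require high dimension. We have not determined whether Theorem 5 extends to general proximal functions or to budgets that must hold surely.

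## Appendix

### A. Proofs of Theorems 5 and 7

We begin with three lemmas.

**Lemma A.1.** *Let Assumption 1 hold and let $\bar\tau\ge\tau$. For any sequence $\mathbf x_k$ in (4), any $t$, and any point $u$ with $\|u\|\le D$,*
$$\sum_{k=1}^t\langle\mathbf a_k-\mathbf x_k,\mathbf x_k-u\rangle\le2\bar\tau D^2-\frac{\|\mathbf S_{t+1}^\perp\|^2}{40\bar\tau}.$$

*Proof.* Put $\lambda=1/(4\bar\tau)$ and $Y^2=\sum_{k\le t}\|\mathbf x_k^\perp\|^2$. Doubly stochastic matrices are nonexpansive and commute with $\perp$. A product of $l$ consecutive matrices contracts mean-zero vectors by $2^{-\lfloor l/\tau\rfloor}$, and $\sum_{l\ge0}2^{-\lfloor l/\tau\rfloor}=2\tau$. Unrolling (4) and applying Young's convolution inequality gives
$$\Big(\sum_{k\le t}\|\mathbf r_k^\perp\|^2\Big)^{1/2}\le2\tau Y,\qquad\Big(\sum_{k\le t}\|\mathbf c_k^\perp\|^2\Big)^{1/2}\le2\tau\lambda Y\le\frac Y2. \tag{A.1}$$
In particular, $\sum_{k\le t}\|\mathbf x_k-\mathbf c_k\|^2\ge Y^2/4$.

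Nonexpansiveness and convexity give $\|\mathbf c_{k+1}-u\|^2\le(1-\lambda)\|\mathbf c_k-u\|^2+\lambda\|\mathbf x_k-u\|^2$. Hence
$$\begin{aligned}2\langle\mathbf c_k-\mathbf x_k,\mathbf x_k-u\rangle&=\|\mathbf c_k-u\|^2-\|\mathbf x_k-u\|^2-\|\mathbf x_k-\mathbf c_k\|^2\\&\le\lambda^{-1}\big(\|\mathbf c_k-u\|^2-\|\mathbf c_{k+1}-u\|^2\big)-\|\mathbf x_k-\mathbf c_k\|^2.\end{aligned}$$
Summing over $k$,
$$\sum_{k\le t}\langle\mathbf c_k-\mathbf x_k,\mathbf x_k-u\rangle\le2\bar\tau D^2-Y^2/8. \tag{A.2}$$

The vectors $\mathbf S_k$ and $\mathbf r_k$ have the same mean, so $\mathbf S_k-\mathbf r_k=\mathbf S_k^\perp-\mathbf r_k^\perp$. Also, $2\sum_{k\le t}\langle\mathbf S_k^\perp,\mathbf x_k^\perp\rangle=\|\mathbf S_{t+1}^\perp\|^2-Y^2$. By (A.1),
$$-\frac1{20\bar\tau}\sum_{k\le t}\langle\mathbf S_k-\mathbf r_k,\mathbf x_k-u\rangle\le-\frac{\|\mathbf S_{t+1}^\perp\|^2}{40\bar\tau}+\frac{\frac12+2\tau}{20\bar\tau}Y^2.$$
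The last coefficient is at most $1/8$. Adding (A.2) proves the claim. ∎

In the next two lemmas we fix an agent and drop its index. Let $p_m=\Pi_{\mathcal X}(2y_m-s_m)$.

**Lemma A.2.** *We can write $\tilde p_m-p_m=\mu_m+\beta_m$, where $\mu_m$ has mean zero given everything before the $m$th projection step, and*
$$\mathbb E\|\mu_m\|^2+\mathbb E\|\beta_m\|^2\le MV^2,\qquad\mathbb E\|\beta_m\|\le V.$$

*Proof.* If level $j$ is computed, put $W_j=2^{J-j}$ and $e_j=p^{(j)}-p_m$. Otherwise put both equal to zero. Then $\|e_j\|\le\theta_j$, $\mathbb EW_j=1$, and $\mathbb EW_j^2=M2^{-j}$. Summation by parts in (5) gives
$$\tilde p_m-p_m=\sum_{j=1}^J(W_j-W_{j-1})e_j+W_0e_0.$$
Call the sum $\mu_m$ and the last term $\beta_m$.

We have $W_j-W_{j-1}=\pm W_j$, and the sign is decided by a fair coin tossed after $e_j$ is fixed. The terms of $\mu_m$ are therefore martingale differences, however the errors are chosen. Thus $\mathbb E\|\mu_m\|^2\le M\sum_{j\ge1}2^{-j}\theta_j^2$. Finally, $\mathbb E\|\beta_m\|^2\le M\theta_0^2$ and $\mathbb E\|\beta_m\|\le\theta_0\le V$. ∎

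**Lemma A.3.** *Suppose each $y_m\in\mathcal B$ is determined before the $m$th projection step, and let $\bar y=\frac1M\sum_my_m$. Then*
$$\mathbb E\Big[\max_{u\in\mathcal X}\frac1M\sum_{m=1}^M\langle s_m-y_m,y_m-u\rangle+D\operatorname{dist}(\bar y,\mathcal X)\Big]\le\frac{2D^2}M+10DV.$$

*Proof.* Fix $u\in\mathcal X$ and $\|e\|\le D$. Put $s^*=u-e$, $d_m=p_m-y_m$, and $\epsilon_m=\tilde p_m-p_m$. Direct expansion gives
$$\langle s_m-y_m,y_m-u\rangle+\langle e,y_m-p_m\rangle+\langle2y_m-s_m-p_m,p_m-u\rangle=\langle s^*-s_m,d_m\rangle-\|d_m\|^2.$$
The third term on the left is nonnegative by the definition of $p_m$. Since $\|s^*\|\le2D$, (6) yields
$$\langle s^*-s_m,d_m+\epsilon_m\rangle\le\frac{\|s_m-s^*\|^2-\|s_{m+1}-s^*\|^2}{2\gamma}+\gamma\|d_m\|^2+\gamma\|\epsilon_m\|^2.$$
Combining these, summing, and using $\gamma\le1$, we obtain
$$\begin{aligned}&\sum_m\big[\langle s_m-y_m,y_m-u\rangle+\langle e,y_m-p_m\rangle\big]\\&\quad\le\frac{2D^2}\gamma+\gamma\sum_m\|\epsilon_m\|^2+\sum_m\langle s_m,\mu_m\rangle+2D\Big\|\sum_m\mu_m\Big\|+4D\sum_m\|\beta_m\|.\end{aligned}$$

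The right side does not depend on $u$ or $e$. By Lemma A.2, $\mathbb E\|\epsilon_m\|^2\le2MV^2$, $\mathbb E\langle s_m,\mu_m\rangle=0$, and $\mathbb E\|\sum_m\mu_m\|\le MV$. The expectation of the right side is thus at most
$$2D^2/\gamma+2\gamma M^2V^2+6DMV\le2D^2+10DMV.$$
Now maximize the left side over $u$ and $e$, and use $\frac1M\sum_mp_m\in\mathcal X$. ∎

**Proof of Theorem 5.** For $u=(w',z')\in\mathcal X$, define $\psi_u^i(w,z)=\mathsf L^i(w,z')-\mathsf L^i(w',z)$. This function is convex and $G$-Lipschitz on $\mathcal B$, and
$$\psi_u^i(x)\le\langle F^i(x),x-u\rangle,\qquad\operatorname{Gap}(x)=\max_{u\in\mathcal X}\frac1N\sum_i\psi_u^i(x).$$
So $\operatorname{Gap}$ is $G$-Lipschitz and at most $2GD$. This settles the case $K<4$. Assume from now on that $K\ge4$.

*Counting the projections.* Level $j$ is called $2^j$ times in expectation. If $j$ is the largest level with $\theta_j<s$, the expected number of calls with tolerance below $s$, including the output call, is $1+\sum_{l\le j}2^l=2^{j+1}\le\nu(s)$. If there is no such level, only the output call can count, and it counts only if $\nu(s)\ge1$. Hence the list is respected.

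*Reducing the gap to a linear expression.* Let $\bar x=\frac1N\sum_i\bar x^i$ and $\Delta=\|\mathbf S_{T+1}^\perp\|/T$, the root mean square of $\|\bar x^i-\bar x\|$. The final averaging reduces this by a factor of at least $\sqrt N$, so $\|\tilde x^i-\bar x\|\le\Delta$ for every $i$. Therefore
$$\|\hat x^i-\bar x\|\le\xi_1+\Delta+\operatorname{dist}(\bar x,\mathcal X).$$
The average of $x_0^i,\dots,x_{T-1}^i$ is within $D/T$ of $\bar x^i$. Jensen's inequality for $\psi_u^i$ and the Lipschitz bounds give
$$\operatorname{Gap}(\hat x^i)\le\max_{u\in\mathcal X}\frac1T\sum_k\langle\mathbf F(\mathbf x_{k-1}),\mathbf x_{k-1}-u\rangle+2G\Delta+G\operatorname{dist}(\bar x,\mathcal X)+\frac{GD}T+G\xi_1. \tag{A.3}$$
By Assumption 3, $\mathbb E\max_u\sum_k\langle\boldsymbol\phi_k,u-\mathbf x_{k-1}\rangle\le\Phi D\sqrt T$. Replacing $\mathbf F(\mathbf x_{k-1})$ by $\mathbf g_k$ in (A.3) thus costs at most $\Phi D/\sqrt T$ in expectation.

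*Bounding the linear expression.* The optimality condition for (3) is
$$\big\langle\mathbf g_k+\rho(\mathbf x_k-\mathbf a_k)+\rho(\mathbf x_k-\mathbf s_m)+\eta^{-1}(\mathbf x_k-\mathbf x_{k-1}),\ \mathbf x_k-u\big\rangle\le0.$$
Combine it with $\langle\mathbf g_k,\mathbf x_{k-1}-\mathbf x_k\rangle\le\frac\eta2\|\mathbf g_k\|^2+\frac1{2\eta}\|\mathbf x_k-\mathbf x_{k-1}\|^2$ and sum over $k$. Since $x\mapsto\langle s-x,x-u\rangle$ is concave, we may pass to epoch averages in the terms containing $\mathbf s_m$:
$$\begin{aligned}\frac1T\sum_k\langle\mathbf g_k,\mathbf x_{k-1}-u\rangle\le{}&\frac{D^2}{2\eta T}+\frac\eta{2T}\sum_k\|\mathbf g_k\|^2+\frac\rho T\sum_k\langle\mathbf a_k-\mathbf x_k,\mathbf x_k-u\rangle\\&+\frac\rho M\sum_m\langle\mathbf s_m-\mathbf y_m,\mathbf y_m-u\rangle.\end{aligned}$$
The first two terms have total expectation at most $\Gamma D/\sqrt T$. By Lemma A.1, the third term plus $2G\Delta$ is at most
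$$\frac{2GD\bar\tau}T-\frac{GT\Delta^2}{40\bar\tau D}+2G\Delta\le\frac{42\,GD\bar\tau}T. \tag{A.4}$$
For the fourth term, apply Lemma A.3 to each agent and use $\operatorname{dist}(\bar x,\mathcal X)\le\frac1N\sum_i\operatorname{dist}(\bar x^i,\mathcal X)$. The maximum of this term over $u$, plus $G\operatorname{dist}(\bar x,\mathcal X)$, has expectation at most $2GD/M+10GV$. Altogether,
$$\mathbb E\operatorname{Gap}(\hat x^i)\le\frac{2\Gamma D}{\sqrt T}+\frac{43\,GD\tau}T+\frac{2GD}M+10GV+G\xi_1.$$

Finally, $K/8<M\le K/4$. Since $\sum_{k=2^{j+1}}^{2^{j+2}-1}k^{-2}\ge2^{-j-2}$, we have $V^2\le4\sum_{k\le K}\xi_k^2/k^2$. The last three terms therefore sum to at most $21G\,\Xi$. ∎

**Proof of Theorem 7.** Strong convexity gives $\|x\|\le D$ on $\mathcal X$. The dual averaging inequality [2] states that, for any vectors $\ell_k$ and any $u\in\mathcal X$,
$$\sum_{k\le t}\Big\langle\ell_k,\pi_\alpha\Big(-\sum_{l<k}\ell_l\Big)-u\Big\rangle\le\alpha h(u)+\frac1{2\alpha}\sum_{k\le t}\|\ell_k\|^2.$$
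Account for the projection errors, average over the agents, and apply Lemma A.1. For all $t\le T$ and $u\in\mathcal X$,
$$\sum_{k\le t}\langle\mathbf F(\mathbf x_k)+\boldsymbol\phi_k,\mathbf x_k-u\rangle\le R+2\bar\tau GD-\frac{\rho\|\mathbf S_{t+1}^\perp\|^2}{40\bar\tau}, \tag{A.5}$$
where $R=\frac{\alpha D^2}2+\sum_{k\le T}\big(\frac1{2\alpha}\|\boldsymbol\ell_k\|^2+\xi_k\|\boldsymbol\ell_k\|\big)$. Let $\Lambda^2=\max_{k\le T}\mathbb E\|\boldsymbol\ell_k\|^2$, which is finite. Then
$$\mathbb ER\le Q:=\frac{D\sqrt T(\Gamma^2+\Lambda^2)}{2\Gamma}+T\bar\xi\Lambda\le\frac{\bar\tau D(\Gamma+\Lambda)^2}{2\Gamma}.$$

*Bounding $\Lambda$.* Take $u=x^*$ in (A.5). Since $\sum_i\psi_{x^*}^i\ge0$ on $\mathcal X$, Jensen's inequality and the Lipschitz bound show that the left side has expectation at least $-G\,\mathbb E\|\mathbf S_{t+1}^\perp\|$. Using $Gs\le\rho s^2/(80\bar\tau)+20\bar\tau GD$, we get
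$$\rho\,\mathbb E\|\mathbf S_{t+1}^\perp\|^2\le80\bar\tau(Q+22\bar\tau GD).$$
Moreover, $\|\mathbf c_k\|\le D$ and $\|\mathbf r_k^\perp\|\le2\tau D$. Minkowski's inequality in (8) now gives
$$\Lambda\le\Gamma+2.1G+\Big(\frac{GQ}{5\bar\tau D}+4.4G^2\Big)^{1/2}\le5.2\,\Gamma+\frac{\Gamma+\Lambda}{\sqrt{10}}.$$
Hence $\Lambda\le9\Gamma$ and $Q\le41\Gamma D\sqrt T+9\Gamma T\bar\xi$.

*Bounding the gap.* The point $\tilde x^i$ is a convex combination of feasible points. As in (A.3),
$$\operatorname{Gap}(\tilde x^i)\le\max_u\frac1T\sum_k\langle\mathbf F(\mathbf x_k),\mathbf x_k-u\rangle+2G\Delta.$$
By (A.5), (A.4), and the same noise estimate, its expectation is at most $Q/T+\Phi D/\sqrt T+42GD\bar\tau/T$. Substituting $\bar\tau\le\tau+\sqrt T+T\bar\xi/D$ completes the proof. ∎

### B. Proof of Theorem 6

Symbols introduced in this part are local to it. Let $\sigma_0$ be the largest $s>0$ with $s^2(1+\nu(s))\le D^2$. It exists because $\nu$ is bounded, nondecreasing, and left-continuous. Put
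$$\sigma_j=2^{-j}\sigma_0,\qquad U^2=\sum_{j\ge0}\frac{\sigma_j^2}{1+\nu(\sigma_j)}.$$

**Lemma B.1.** *We have $\Xi\le6U$ and $\min_K\{D/\sqrt K+\xi_K\}\le3\sigma_0$.*

*Proof.* Let $K=\lfloor D^2/\sigma_0^2\rfloor-1$. The definition of $\sigma_0$ gives $\nu(\sigma_0)\le K\le\#\{k:\xi_k\le\sigma_0\}$. If $K=0$, both quantities are at most $D+\xi_1\le2D\le3\sigma_0\le3U$.

If $K\ge1$, then $\xi_K\le\sigma_0$ and $D^2\le3K\sigma_0^2$. This proves the second claim and also gives $D^2/K^2\le6U^2$. Indices with $\sigma_{j+1}<\xi_k\le\sigma_j$ satisfy $k\ge1+\nu(\sigma_{j+1})$. They therefore contribute at most $8\sigma_{j+1}^2/(1+\nu(\sigma_{j+1}))$ to $\sum_{k\le K}\xi_k^2/k^2$. Thus $\Xi\le(\sqrt6+\sqrt8)U\le6U$. ∎

*The constraint set.* We use chains $j=0,\dots,j^*$. For (a), choose $j^*$ so that these indices contribute at least half of $U^2$. For (b), take $j^*=0$. Put
$$t_j=\sigma_j/5,\qquad m_j=2\nu(\sigma_j)+1,\qquad m=\sum_jm_j.$$
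Chain $j$ consists of blocks $(j,l)$, $1\le l\le m_j$. Give each block two coordinates $a(j,l)$ and $b(j,l)$, drawing all $2m$ of them uniformly without replacement from $\{1,\dots,d\}$. Let $v_{jl}$ equal $t_j$ in these two coordinates and zero elsewhere.

Fix $0<\omega\le\min\{t_{j^*},D/(2m)\}$, to be taken small, and let $\mathbb B_\omega$ be the ball of radius $\omega$ about the origin. For $\ell=(\ell_j)$ with $0\le\ell_j\le m_j$, define the Minkowski sum
$$\mathcal X(\ell)=\sum_j\Big(\sum_{l\le\ell_j}\operatorname{conv}(\mathbb B_\omega\cup\{v_{jl}\})+\sum_{\ell_j<l\le m_j}\mathbb B_\omega\Big).$$
Let $\mathcal X=\mathcal X((m_j))$. It contains every $\mathcal X(\ell)$ and the point $x^\circ=\sum v_{jl}$.

Each $x\in\mathcal X$ is within $m\omega$ of some $\sum\lambda_{jl}v_{jl}$ with $\lambda_{jl}\in[0,1]$. Since $2\sum_jm_jt_j^2\le16D^2/75<D^2/4$, every $x\in\mathcal X$ satisfies
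$$\|x\|\le D,\qquad|x_{a(j,l)}-x_{b(j,l)}|\le2m\omega,\qquad x_{b(j,l)}\le t_j+m\omega. \tag{B.1}$$

*The projection oracle.* Call a coordinate $q$ *large in $y$* if $|y_q|>(\omega/D)^2\|y\|$. Let $\ell_j(y)$ be the last block of chain $j$ that has a large coordinate, or $0$ if there is none. Put
$$\ell_j(y,\xi)=\begin{cases}\ell_j(y),&\xi<\sigma_j,\\ \max\{\ell_j(y)-1,0\},&\xi\ge\sigma_j.\end{cases}$$
The oracle returns $\Pi^\xi(y)=\Pi_{\mathcal X(\ell(y,\xi))}(y)$.

**Lemma B.2.** *This oracle satisfies Assumption 4.*

*Proof.* Its answer lies in $\mathcal X$. We first show that $p=\Pi_{\mathcal X(\ell(y))}(y)$ equals $\Pi_{\mathcal X}(y)$. This is clear if $p=y$. Otherwise write $y-p=\delta e$ with $\delta>0$ and $\|e\|=1$.

The point $p$ is a sum of maximizers of $\langle e,\cdot\rangle$ over the summands of $\mathcal X(\ell(y))$. Each maximizer lies on the segment from $\omega e$ to $v_{jl}$, and it equals $\omega e$ when $l>\ell_j(y)$. For a coordinate $q$ of a block with $l>\ell_j(y)$, it follows that $y_q=(\delta+r)e_q$ for some $r\ge\omega$. Since $q$ is not large,
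$$|e_q|\le\frac{\omega^2}{D^2}\cdot\frac{\delta+D}{\delta+\omega}\le\frac\omega D.$$
Thus $\langle e,v_{jl}\rangle\le2t_j\omega/D\le\omega$ for these blocks. So $p$ also maximizes $\langle e,\cdot\rangle$ over $\mathcal X$, which gives $p=\Pi_{\mathcal X}(y)$.

Next, for convex compact sets $C,C'$, we have $\Pi_{C+C'}(y)=c+\Pi_C(y-c)$ for some $c\in C'$. Since $I-\Pi_C$ is nonexpansive,
$$\|\Pi_{C+C'}(y)-\Pi_C(y)\|\le\max_{c\in C'}\|c\|.$$
Apply this to both $\mathcal X(\ell(y))$ and $\mathcal X(\ell(y,\xi))$, with $C$ the sum of the summands on which they agree. The two projections differ by at most
$$\sum_{j:\sigma_j\le\xi}(\sqrt2\,t_j+\omega)\le\tfrac25(\sqrt2+1)\xi\le\xi.\qquad∎$$

*The objectives.* For (a), let $S^2=\sum_jt_j^2/m_j$, so that $S\ge U/10$, and define
$$f=\sum_j\frac{Gt_j}{\sqrt2\,m_jS}f_j,\qquad f_j(x)=-x_{a(j,1)}+\sum_{l<m_j}\max\{x_{b(j,l)}-x_{a(j,l+1)}-3\omega,\,0\}.$$
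The subgradients of different $f_j$ have disjoint supports, and those of $f_j$ have squared norm at most $2m_j$. Hence $f$ is convex and $G$-Lipschitz. For (b), define
$$f(x)=G\max_{l\le m}\{-x_{a(0,l)}-5m\omega l\}.$$
In each maximum, the subgradient oracle uses the first active piece.

**Proof of Theorem 6.** *What the algorithm learns.* Let $\kappa_j$ count the projection calls made so far with tolerance below $\sigma_j$, capped at $m_j$. Declare *disclosed* both coordinates of each block $(j,l)$ with $l\le\kappa_j$, and also $a(j,\kappa_j+1)$ if $\kappa_j<m_j$.

Call a query or the output *regular* if no block coordinate undisclosed just before it is large in it. In a regular vector of norm at most $D$, all undisclosed block coordinates have modulus at most $\omega$. The answer to a regular query depends only on the query and on the coordinates disclosed just after it:

- For a projection query, $\ell_j(y)\le\kappa_j+1$ is determined by disclosed coordinates, and $\ell_j(y,\xi)$ is at most the updated $\kappa_j$.
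- In (a), the terms of $f_j$ with $l>\kappa_j$ vanish near the query. The other terms involve only disclosed coordinates.
- In (b), the query lies in $\mathcal X$. If $\kappa_0<m$, then (B.1) gives $|x_{a(0,\kappa_0+1)}|\le(2m+1)\omega$. Piece $\kappa_0+1$ therefore strictly exceeds all later pieces.

Consider a simulated run in which every query is answered from the disclosed coordinates as if it were regular. Given the algorithm's random seed and the coordinates disclosed so far, the next query is fixed, and each undisclosed coordinate is uniform on at least $d-2m$ values. A vector has at most $(D/\omega)^4$ large coordinates. So all queries and the output are regular with probability at least
$$1-\frac{2m(n_0+1)(D/\omega)^4}{d-2m},$$
which is at least $3/4$ for large $d$. On this event the simulated and real runs coincide.

Since the algorithm respects the list, Markov's inequality shows that the real run ends with $\kappa_j=m_j$ with probability at most $\nu(\sigma_j)/m_j\le1/2$. Hence each event
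$$\mathcal R_j=\{|\hat x_{b(j,m_j)}|\le\omega\}$$
has probability at least $1/4$.

*Part (a).* Bound each maximum in $f_j$ below by its first argument and use (B.1). This gives $f_j(\hat x)\ge-\hat x_{b(j,m_j)}-5m^2\omega$, whereas $f_j(x^\circ)=-t_j$. Using (B.1) once more,
$$f_j(\hat x)-f_j(x^\circ)\ge t_j\mathbf 1_{\mathcal R_j}-6m^2\omega.$$
Therefore $\mathbb E\operatorname{Gap}(\hat x)\ge GS/(4\sqrt2)-O(\omega)$, where the implied constant does not depend on $d$. For small $\omega$ this is at least $GU/60$, and hence at least $G\,\Xi/360$ by Lemma B.1.

*Part (b).* On $\mathcal R_0$, the last piece of $f$ and (B.1) give $f(\hat x)\ge-O(\omega)$, whereas $f(x^\circ)\le-Gt_0$. The gap is always nonnegative, so $\mathbb E\operatorname{Gap}(\hat x)\ge G\sigma_0/20-O(\omega)$. For small $\omega$, Lemma B.1 gives the claim.

In both parts we choose $\omega$ first and then $d$. The bounds hold on average over the random coordinates, and therefore for some fixed instance. ∎

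### C. Proofs of the Corollaries

**Proof of Corollary 8.** Keep at most the first $\lfloor\sqrt T\rfloor$ entries of the list. This increases $\Xi$ by at most $2D/\sqrt T$. There are then at most $\sqrt T$ epochs, each of length at least $\tau$.

Let $\vartheta=\tau\lceil\log_2(2NT)\rceil=O(\sqrt T)$. A product of $\vartheta$ consecutive matrices is within $1/(2NT)$ of $\frac1N\mathbf 1\mathbf 1^\top$, so all its entries are positive. Thus $\vartheta$ rounds suffice to relay a vector from agent 1 to everyone. They also suffice to give agent 1 a point $y_m\in\mathcal B$ within $D/T$ of $\frac1N\sum_iy_m^i$.

Pause (3) and (4) after each epoch. Agent 1 obtains $y_m$, performs (5) and (6) with it, and relays $s_{m+1}$, which all agents adopt. At the end it computes and relays $\hat x^1$. This takes $O(T)$ rounds in total.

Any $2\tau$ successive matrices used in (4) include $\tau$ that are consecutive in time. So Lemma A.1 applies with $2\tau$ in place of $\tau$, and we take $\bar\tau=2\tau$. The function $y\mapsto\langle s_m-y,y-u\rangle$ is concave and $5D$-Lipschitz on $\mathcal B$, so
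$$\frac1N\sum_i\langle s_m-y_m^i,y_m^i-u\rangle\le\langle s_m-y_m,y_m-u\rangle+\frac{5D^2}T.$$
Also, $\operatorname{dist}(\bar x,\mathcal X)\le\operatorname{dist}(\bar y,\mathcal X)+D/T$. The proof of Theorem 5 now applies with a single use of Lemma A.3 and an extra term $6GD/T$. Since $\tau\le\sqrt T$, the claim follows. ∎

**Proof of Corollary 9.** We have $(D/\xi)^p=\int_\xi^\infty pD^ps^{-p-1}\,ds$. Calls that respect a list therefore have expected cost at most $\sum_k(D/\xi_k)^p$. Take
$$n=\lceil84A\rceil,\qquad Z=\sum_{k\le n}k^{-2p/(p+2)},\qquad\xi_k=\frac{D\,k^{2/(p+2)}}{n\sqrt Z}.$$
Then $\Xi\le2D/n$, so $21G\,\Xi\le\varepsilon/2$. The other terms of (7) sum to at most $\varepsilon/2$ for a $T\ge n$ of the stated order. The cost is at most $n^pZ^{1+p/2}$, which gives the three upper bounds.

Conversely, suppose an algorithm makes at most $n_0$ calls and has expected cost at most $C$ on every instance. In expectation it makes at most $C(s/D)^p$ calls with tolerance below $s$. It therefore respects the list $\xi_k=D((k-1)/C)^{1/p}$, $k\le n_0$. By Theorem 6(a), some $K\ge A/360\ge2$ satisfies
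$$C^{-2/p}\sum_{k\le K}\frac{(k-1)^{2/p}}{k^2}\le\Big(\frac{360}A\Big)^2.$$
The sum is $\Omega(\max\{1,K^{2/p-1}\})$, so $C=\Omega(\max\{A^p,A^{1+p/2}\})$.

With feasible queries, Theorem 6(b) gives some $K\ge(A/360)^2$ with $\xi_K\le360D/A$. Hence $C\ge(K-1)(A/360)^p=\Omega(A^{2+p})$. ∎
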